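# The Price of δ-Independence in Quantum Monte Carlo with Pareto-Type Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Szegedy and Wang obtained a quadratic quantum speed-up for estimating a mean from a bound on the $(1+\delta)$th moment, and examined how the cost depends on such side information. We show that when the side information is uncertain, the optimal speed-up in queries need not be quadratic. Consider nonnegative variables with tail $cx^{-\alpha}+O(x^{-1-\delta})$, where $c>0$, $1<\alpha<\min(2,1+\delta)$, and all parameters lie in fixed compact ranges. Suppose that $\delta$ is only known to lie in a set with covering number $k$ at scale $1/\log n$, where $n$ is the budget. We prove that not knowing $\delta$ multiplies the number of quantum queries by $\Theta(\sqrt k)$, both at constant confidence and in mean absolute error. For classical samples the factor is $\Theta(\log(1+k))$ at constant confidence. In mean absolute error it is $\Theta(\log n)$ for every fixed set with at least two points. The speed-up can therefore be smaller or larger than quadratic, by logarithmic factors. We also show that, under a $(1+\delta)$th moment bound with $0<\delta<1$, a quantum algorithm can use an untrusted model of the distribution at constant overhead. Finally, Pareto laws with an unknown gap have quantum complexity $N^{\theta+o(1)}$, where $N$ is the classical complexity, and every $\theta\in(1/2,1)$ occurs.

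## 1 Introduction

Insurance losses, file sizes and financial returns are often modelled by power laws with a finite mean and an infinite variance. A Monte Carlo estimate of such a mean needs a cutoff. Below the cutoff one averages, and above it one discards the tail or extrapolates it. The best cutoff depends on properties of the tail that the user seldom knows precisely.

Statisticians let the data choose. Lepski's method [Lep90] computes an estimate for every candidate cutoff from one sample and compares the results. The accuracy lost by any such choice is called the price of adaptation. For expected error it is typically a logarithmic factor in the sample size [Lep90, BL96]. For estimating a tail index at constant confidence it is an iterated logarithm, as Carpentier and Kim proved [CK15].

Quantum algorithms estimate means with quadratically fewer queries when the variance is finite [Mon15], even if it is unknown [Ham21, KO23]. Heinrich and Novak [HN03] and Wu et al. [WGAW23] treated lower moments. Blanchet, Szegedy and Wang [BSW24] showed that, given $\mathbb E|X|^{1+\delta}\le C$ with $0<\delta\le1$, error $\epsilon$ takes $\Theta(C^{1/(2\delta)}\epsilon^{-(1+\delta)/(2\delta)})$ queries. Luo et al. [LLA+26] extended the upper bound to random vectors.

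The last section of [BSW24] works towards a $\delta$-independent algorithm. It compares several kinds of trusted side information and tries them on the Pareto law with index $\alpha$. The best cost found there is $\epsilon^{-\alpha/(2\alpha-2)}$.

In this paper we determine how far that cost can be lowered when the tail is Pareto up to a remainder of order $x^{-1-\delta}$, and what it costs not to know $\delta$. The answer is not the square root of the classical one, for two reasons. A classical sample can be reused for every candidate cutoff, whereas we prove that the squared quantum costs of the candidates add up. In the other direction, a quantum test can check a correct extrapolation without ever raising a false alarm.

Less than quadratic speed-ups are known for vector means [CHJ22] and for testing distributions on large alphabets [CFMW10]. Our target is a single real mean. Sample-to-query lifting [TWZ25, CWZ25] shows that bounded-error tests of a distribution need at least the square root of the classical sample size, up to a constant. Our quantum lower bounds exceed that square root. Our more than quadratic speed-ups are consistent with lifting, because expected error is sensitive to events of very small probability. We know of no earlier tight bound on the price of adaptation in the quantum query model.

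## 2 Quantum Monte Carlo with uncertain side information

Fix constants
$$1<\alpha_0\le\alpha_1<2,\qquad \alpha_1-1<\delta_0\le\delta_1<\infty,\qquad C\ge1 .$$
For $\alpha\in[\alpha_0,\alpha_1]$ and $\delta\in[\delta_0,\delta_1]$, let $\mathcal H(\alpha,\delta)$ be the set of laws of variables $X\ge0$ such that, for some $c\in[1/C,C]$,
$$\big|\mathbb P[X>x]-cx^{-\alpha}\big|\le Cx^{-1-\delta}\qquad\text{for all }x\ge1. \tag{1}$$
This is the second-order Pareto class of extreme value theory [HW84, CK15]. Its members have infinite variance. With $c=0$, condition (1) would be the Markov inequality form of the hypothesis in [BSW24]. Here that hypothesis is placed on the deviation from a power law, and our lower bounds use $c>0$. Put
$$\gamma=1-\frac\alpha2,\qquad \beta=\beta(\alpha,\delta)=\frac{\delta}{\delta+\gamma}.$$

The user knows a nonempty set $D\subseteq[\delta_0,\delta_1]$ that contains $\delta$, and does not know $\alpha$ or $c$. Let $k=k(D,n)$ be the least number of closed intervals of length $1/\log n$ that cover $D$. Thus $k=O(\log n)$. We write $\log$ for the logarithm to base 2.

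We compare quantum algorithms with $n$ queries to classical algorithms with $n^2$ samples. Either kind has **price** $t$ if its error in estimating $\mu=\mathbb E X$ is at most
$$(t/n)^{\beta(\alpha,\delta)}$$
for every $\alpha\in[\alpha_0,\alpha_1]$, every $\delta\in D$ and every law in $\mathcal H(\alpha,\delta)$. The bound is required either with probability $0.8$ or in mean absolute error (MAE). The speed-up is quadratic exactly when the quantum and classical prices have the same order.

**Theorem 1.** *For all sufficiently large $n$, the optimal prices are as follows.*

| | probability $0.8$ | MAE |
|---|---|---|
| quantum, $n$ queries | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |
| classical, $n^2$ samples | $\Theta(\sqrt{\log(1+k)})$ | $\Theta(\sqrt{\log n})$ |

*The classical MAE lower bound assumes that $D$ is fixed and has at least two points, and its constants may depend on $D$. All other constants depend only on $\alpha_0,\alpha_1,\delta_0,\delta_1,C$. The lower bounds hold even if $\alpha$ is known and $c=1$.*

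**Remark 1.** Three cases are worth spelling out.

- If $\delta$ is known, error $\epsilon$ takes $\Theta(\epsilon^{-1-\gamma/\delta})$ queries. Since $\delta>\alpha-1$, the exponent is smaller than $\alpha/(2\alpha-2)$.
- If $D$ is a nondegenerate interval, then $k\asymp\log n$. At confidence $0.8$, matching the guarantee of $N$ classical samples takes $\Theta(\sqrt{N\log N/\log\log N})$ queries.
- If $D$ has two points, matching the MAE guarantee of $N$ classical samples takes only $\Theta(\sqrt{N/\log N})$ queries.

The absence of false alarms also strengthens the MAE theorem of [BSW24] in its original setting. Write $W_1$ for the Wasserstein distance, that is, the $L^1$ distance between distribution functions.

**Theorem 2.** *Let $0<\delta<1$, $C>0$ and $0<\epsilon\le C^{1/(1+\delta)}/4$ be given, and let $\mathcal M$ be the set of laws with $\mathbb E|X|^{1+\delta}\le C$. Given any model $P_0\in\mathcal M$, a quantum algorithm with $O(C^{1/(2\delta)}\epsilon^{-(1+\delta)/(2\delta)})$ queries achieves*
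$$\mathrm{MAE}\le\min\{\epsilon,\ O(W_1(P,P_0))\}\qquad\text{for every }P\in\mathcal M .$$
*For some $P_0\in\mathcal M$ and every $0<\eta<1$, a classical algorithm with MAE at most $\epsilon$ on $\mathcal M$ and at most $\eta\epsilon$ at $P_0$ needs $\Omega(C^{1/\delta}\epsilon^{-(1+\delta)/\delta}\log(1/\eta))$ samples. The constants depend only on $\delta$.*

So the quantum answer is exact if the model is right, and it has the optimal order of error if the model is wrong. In general, no finite classical budget gives both guarantees.

Our last result turns the logarithmic loss in Theorem 1 into a polynomial one. It concerns the subclass $\mathcal G(\alpha,\delta)\subset\mathcal H(\alpha,\delta)$ of Pareto laws from which one unknown interval has been removed. The precise definition is in Section 7.1.

**Theorem 3.** *Fix $1<\alpha<2$ and $\delta>\alpha-1$. Estimating the mean on $\mathcal G(\alpha,\delta)$ within $\epsilon$ with probability $0.8$ takes, as $\epsilon\to0$,*
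$$\Theta\big(\epsilon^{-(1+\delta-\alpha/2)/\delta}\big)\ \text{ quantum queries},\qquad \widetilde\Theta\big(\epsilon^{-(1+\delta)/\delta}\big)\ \text{ classical samples}.$$
*The tilde hides at most a factor $\log(1/\epsilon)$.*

The ratio of the two exponents is $1-\alpha/(2+2\delta)$, which takes every value in $(1/2,1)$.

## 3 The model

We use the access model of [KO23, BSW24]. A *code* for $X$ has two parts. A synthesizer prepares $\sum_\omega\sqrt{p(\omega)}\,|\omega\rangle|\mathrm{garbage}_\omega\rangle$, and an evaluator gives access to $X(\omega)$. A *query* is one use of either part or its inverse, possibly controlled. An algorithm must work for every code whose law is in the given class.

Classical algorithms receive independent samples. All budgets are worst-case. Operations other than queries are free and exact, and we make no claim about gate counts.

We use the following result as a black box.

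**Theorem 4** ([KO23]). *Given a code for $Y$ and an integer $m\ge1$, one can estimate $\mathbb EY$ within $\sqrt{\operatorname{Var}Y}/m$, with probability at least $2/3$, using $O(m)$ queries.*

The median of $O(\log(1/\eta))$ runs fails with probability at most $\eta$.

### 3.1 Unbounded variables

Our laws have unbounded support, so the sample space may be infinite, with sums read as integrals. One evaluator call applies $V_{X(\omega)}$ to the workspace, where $(V_x)_{x\in\mathbb R}$ is a measurable family of unitaries chosen by the algorithm. On a finite space this amounts to computing $X(\omega)$, applying $V_{X(\omega)}$, and uncomputing.

We apply Theorem 4 only to bounded functions of $X$. These can be rounded to finitely many values with an arbitrarily small change in mean and variance.

## 4 Background on tail extrapolation

Replacing the tail by a fitted power law is a classical way to estimate a heavy-tailed mean [Pen01]. We need a version that is linear in the law once a pilot sample is fixed. For $x\ge0$ define the layers
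$$\phi_0(x)=\min(x,2),\qquad \phi_j(x)=\min(x,2^{j+1})-\min(x,2^j)\quad(j\ge1).$$
They sum to $x$.

**Lemma 1.** *There is a constant $B$ with the following property. From $n$ samples of a law in $\mathcal H(\alpha,\delta)$, without knowing $\alpha$, $\delta$ or $c$, one can compute $\hat\alpha\in[\alpha_0,\alpha_1]$ and bounded functions $g_1,g_2,\dots$ whose differences $h_j=g_{j+1}-g_j$ satisfy $|h_j|\le B2^j$. Put*
$$\hat\gamma=1-\hat\alpha/2,\qquad \sigma_j=B2^{j\hat\gamma},\qquad \mu_j=\mathbb Eg_j(X),$$
*where $X$ is a fresh draw. Except with probability $O(1/n)$, for all $1\le j\le(\log n)/\delta_0$,*
$$|\mu_j-\mu|\le B2^{-j\delta},\quad \mathbb Eg_j(X)^2\le\sigma_j^2,\quad \mathbb E|h_j(X)|\le B2^{j(1-\hat\alpha)},\quad 2^{j\hat\gamma}\asymp2^{j\gamma}. \tag{2}$$

*Proof.* Let $S(x)=\mathbb P[X>x]$, let $\hat S$ be its empirical version, and let $y=n^{1/8}$. By (1), $S(y)$ and $S(2y)$ are $\Omega(n^{-1/4})$, and their ratio is $2^\alpha(1+O(y^{\alpha-1-\delta}))$. By Hoeffding's inequality, both are estimated within $n^{-1/3}$, except with probability $O(1/n)$.

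Let $\hat\alpha$ be $\log(\hat S(y)/\hat S(2y))$ clipped to $[\alpha_0,\alpha_1]$, or $\alpha_0$ if this is undefined. Outside the exceptional event,
$$|\hat\alpha-\alpha|=O(n^{-\kappa}),\qquad \kappa=\min\{1/12,\ (1+\delta_0-\alpha_1)/8\}.$$
This gives the last relation in (2).

Put $r=2^{1-\alpha}$ and $A=c\int_1^2x^{-\alpha}dx$. Integrating (1) gives, for $j\ge1$,
$$\mathbb E\phi_j(X)=Ar^j+O(2^{-j\delta}),\qquad \mu-\mathbb E\min(X,2^j)=\frac{Ar^j}{1-r}+O(2^{-j\delta}).$$
Let $\Lambda=\lceil\delta_1/(\kappa\delta_0)\rceil$. Let $\sum_{a=0}^{\Lambda-1}b_az^a$ be the Taylor polynomial of $1/(1-z)$ at $z=2^{1-\hat\alpha}$. Its coefficients are $O(1)$, and at $z=r$ its error is $O(n^{-\kappa\Lambda})$. Define
$$g_j(x)=\min(x,2^j)+\sum_{a=0}^{\Lambda-1}b_a\,\phi_{j+a}(x).$$
Then $|\mu_j-\mu|=O(2^{-j\delta}+n^{-\kappa\Lambda})$, and $n^{-\kappa\Lambda}\le2^{-j\delta}$ in the stated range of $j$.

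Next, $|g_j(x)|=O(\min(x,2^j))$, and $S(x)\le2Cx^{-\alpha}$ for $x\ge1$. Hence $\mathbb Eg_j(X)^2=O(2^{j(2-\alpha)})$. Finally, $h_j$ is $O(2^j)$ and vanishes on $[0,2^j]$, so $\mathbb E|h_j(X)|=O(2^{j(1-\alpha)})$. Replacing $\alpha$ by $\hat\alpha$ changes these bounds by constant factors. ∎

The algorithms for Theorem 1 start with this pilot and clip their output to $[0,\,1+2C/(\alpha_0-1)]$, an interval that contains $\mu$. A failed pilot then adds $O(1/n)$ to the MAE, which is negligible because $\beta<1$. The budgets below hold whatever the pilot returns. We therefore condition on (2).

**Candidate cutoffs.** Given $m\in[\sqrt n,n]$, put
$$j(\delta)=\left\lfloor\frac{\log m}{\delta+\hat\gamma}\right\rfloor .$$
For large $n$ these integers lie in the range covered by (2). The expression inside the floor is $O(\log n)$-Lipschitz in $\delta$. So the values taken on $D$ form a list $j_0<\dots<j_K$ with $K=O(k)$.

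Put $s_i=\sigma_{j_i}/m$. For the true $\delta$, write $j^*=j(\delta)=j_{i^*}$ and $\epsilon=m^{-\beta}$. Then
$$2^{j^*(\delta+\hat\gamma)}\asymp m,\qquad s_{i^*}\asymp2^{-j^*\delta}\asymp\epsilon,\qquad \sum_{i'\le i}s_{i'}=O(s_i). \tag{3}$$
An error of $O(\epsilon)$ means a price of $O(n/m)$, since $\beta$ is bounded away from zero. Constant factors in the budget are absorbed by rescaling $n$.

**The classical upper bounds in Theorem 1.** We use Lepski's rule in the form given in [GN97]. Take $m=n/\sqrt{\log(2k/\eta)}$. Median-of-means estimates from one sample of size $O(n^2)$ satisfy $|\hat\mu_i-\mu_{j_i}|\le s_i$ for all $i$, with probability $1-\eta$. On this event, by (2) and (3), there is a constant $B'$ such that the interval $\hat\mu_i\pm B's_i$ contains $\mu$ for every $i\ge i^*$.

Find the least $i$ for which the intervals with indices $i,\dots,K$ have a common point, and output such a point. It lies in the interval with index $i^*$, so its error is $O(\epsilon)$. The choices $\eta=0.1$ and $\eta=1/n$ give the two bounds.

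## 5 Upper bounds

Running the classical rule with quantum estimates would cost a factor of at least $k$, and controlling its false alarms in MAE would cost a further logarithm. Three lemmas let us avoid both losses.

### 5.1 Mean absolute error

The first lemma is routine. Its repetition schedule is borrowed from phase estimation [HBB+09].

**Lemma 2.** *If $\mathbb EY^2\le\sigma^2$ for a known $\sigma$, and $m\ge1$, then $O(m)$ queries estimate $\mathbb EY$ with MAE at most $\sigma/m$.*

*Proof.* Let $L=\lceil\log(4m)\rceil$ and $\rho_\ell=2^{\ell-L}\sigma$. For $0\le\ell<L$, use Theorem 4 to obtain $e_\ell$ within $\rho_\ell$ of $\mathbb EY$, except with probability $4^{-\ell-1}$. The total cost is $O(\sum_\ell(\ell+1)2^{L-\ell})=O(m)$.

Set $f_L=0$. Let $f_\ell$ be $e_\ell$ clipped to the interval $f_{\ell+1}\pm\rho_{\ell+1}$, and output $f_0$. If no estimate with index at least $\ell$ fails, downward induction gives $|f_\ell-\mathbb EY|\le\rho_\ell$. If $\ell$ is the largest failing index, the error is at most $3\rho_{\ell+1}$, because $|f_0-f_{\ell+1}|\le2\rho_{\ell+1}$. So the MAE is at most
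$$\rho_0+\sum_{\ell}4^{-\ell-1}\cdot3\rho_{\ell+1}\le4\rho_0\le\sigma/m. \qquad ∎$$

### 5.2 A test without false alarms

Amplitude amplification can be made exact when the amplitude is known [BHMT02]. The next test has a similar exactness for two unknown amplitudes. It runs their Grover iterations in superposition, and the return amplitudes cancel when the two are equal.

**Lemma 3.** *Suppose $|h|\le M$ and $\mathbb E|h(X)|\le Mp$, where $M$ and $p\in(0,1]$ are known. Put $\sigma=M\sqrt p$ and $d=\mathbb Eh(X)$, so that $|d|\le\sigma$. For every real $\tau>0$ there is a test with $O(\tau)$ queries that accepts*

- *with probability at most $18(\tau d/\sigma)^2$, and*
- *with probability at least $1/8$ if $\tau|d|\ge\sigma$.*

*Proof.* Let $h^+$ and $h^-$ be the positive and negative parts of $h$. The variables $Y_\pm=(p+h^\pm(X)/M)/4$ take values in $[0,1/2]$ and have means in $[p/4,p/2]$. Write $\mathbb EY_\pm=\sin^2\theta_\pm$ with $\theta_\pm\in[0,\pi/4]$, and put $\xi=|\sin\theta_+-\sin\theta_-|$. Since $\mathbb EY_+-\mathbb EY_-=d/(4M)$,
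$$\frac{|d|}{6\sigma}\le\xi\le\frac{|d|}{4\sigma}.$$
Also $|\theta_+-\theta_-|\le\sqrt2\,\xi$ and $\sin(\theta_++\theta_-)\ge\sin|\theta_+-\theta_-|\ge\xi$.

Let $U_\pm$ run the synthesizer and rotate a flag qubit to $\sqrt{1-Y_\pm}\,|0\rangle+\sqrt{Y_\pm}\,|1\rangle$. Let $\mathsf Z$ flip the sign when the flag is 1. The Grover iterates $G_\pm=(2|0\rangle\langle0|-\mathrm{Id})\,U_\pm^\dagger\mathsf ZU_\pm$ satisfy $\langle0|G_\pm^\nu|0\rangle=\cos2\nu\theta_\pm$ [BHMT02].

Put $T=\lceil12\tau\rceil$. Let $\nu$ be the absolute difference of two independent uniform elements of $\{1,\dots,T\}$, so that $\nu<12\tau$. Prepare $|+\rangle|0\rangle$, apply $G_+^\nu$ or $G_-^\nu$ according to the first qubit, and accept on the outcome $|-\rangle|0\rangle$. This uses $O(\nu)$ queries. Given $\nu$, it accepts with probability
$$\tfrac14(\cos2\nu\theta_+-\cos2\nu\theta_-)^2=\sin^2\!\big(\nu(\theta_++\theta_-)\big)\,\sin^2\!\big(\nu(\theta_+-\theta_-)\big).$$
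This is at most $2\nu^2\xi^2\le18(\tau d/\sigma)^2$.

For the lower bound, let
$$F(\theta)=\mathbb E\cos2\nu\theta=\Big|\frac1T\sum_{a=1}^Te^{2\mathrm ia\theta}\Big|^2,\qquad\text{so that}\quad 0\le F(\theta)\le(T\sin\theta)^{-2}.$$
Expanding the square shows that the acceptance probability is
$$\tfrac14\Big(1+\tfrac12F(2\theta_+)+\tfrac12F(2\theta_-)-F(\theta_++\theta_-)-F(\theta_+-\theta_-)\Big).$$
If $\tau|d|\ge\sigma$, then $T\xi\ge2$. Each subtracted term is then at most $1/4$, and the probability is at least $1/8$. ∎

### 5.3 Searching for the cutoff

We next look for the last test in a list that detects a discrepancy. To control the MAE we need bounds on both overshooting and undershooting.

**Lemma 4.** *Let $m\ge1$. Let $z_i\in[0,m]$ and $Z_i\ge0$ be unknown numbers, for $1\le i\le K$. Suppose that for each $i$ and each $\lambda\in(0,1]$ we have a test $T_i(\lambda)$ with $O(\lambda m)$ queries. Suppose it accepts with probability at most $\lambda^2Z_i$, and with probability at least $1/8$ if $\lambda z_i\ge1$. Then $O(m\sqrt K)$ queries produce an index $I\in\{0,\dots,K\}$ such that, for $1\le i\le K$,*
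$$\mathbb P[I=i]=O\Big(\sum_{i'\ge i}Z_{i'}\Big),\qquad z_i\,\mathbb P[I<i]\le2. \tag{4}$$

*Proof.* Extend the index set to $\{0,\dots,2^R-1\}$, where $K<2^R\le2K$, by adding tests that never accept.

*Testing a block.* Consider a block of $L$ indices. Choose $i$ uniformly from it, run $T_i(\lambda)$, and declare success with probability $1/2$ if it accepts. Write the success probability as $\sin^2\theta$, with $0\le\theta\le\pi/4$.

Run this procedure coherently and apply $\nu$ rounds of amplitude amplification. As in [BBHT98], take $\nu$ uniform in $\{0,\dots,T-1\}$, with $T=\lceil4\sqrt L\rceil$. The cost is $O(\sqrt L\,\lambda m)$. The acceptance probability is zero if $\theta=0$, and otherwise it is
$$\mathbb E\sin^2\big((2\nu+1)\theta\big)=\frac12-\frac{\sin4T\theta}{4T\sin2\theta}.$$
It is at most $4T^2\sin^2\theta=O(\lambda^2\sum Z_i)$, where the sum is over the block. If some index in the block has $\lambda z_i\ge1$, then $\sin2\theta\ge\sin\theta\ge1/T$, and the acceptance probability is at least $1/4$.

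*One search.* Fix $\ell\ge0$ and $\lambda=2^{-\ell}$, and start with the whole index set. At depth $r=1,\dots,R$, test the upper half of the current interval $\Theta(r+\ell)$ times. Move to that half if at least one eighth of the runs accept, and otherwise move to the lower half. Call the final index $I_\ell$. The cost is
$$O\Big(\sum_r(r+\ell)2^{(R-r)/2}2^{-\ell}m\Big)=O\big((\ell+1)2^{-\ell}m\sqrt K\big).$$

For $i\ge1$, the event $I_\ell=i$ requires a move into the unique upper half whose left endpoint is $i$. Markov's inequality, applied to the fraction of accepting runs, gives
$$\mathbb P[I_\ell=i]=O\Big(4^{-\ell}\sum_{i'\ge i}Z_{i'}\Big).$$
In particular $I_\ell\le K$.

The event $I_\ell<i$ requires rejecting an upper half that contains $i$. There is at most one such half at each depth. If $z_i\ge2^\ell$, Hoeffding's inequality bounds the probability of rejecting it at depth $r$ by $2^{-r-\ell}$. Hence $\mathbb P[I_\ell<i]\le2^{-\ell}$.

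*Combining the searches.* Let $I$ be the maximum of $I_\ell$ over $0\le\ell\le\log m$. Summing over $\ell$ gives the cost and the first bound in (4). The second bound is trivial if $z_i<1$. Otherwise use $\ell=\lfloor\log z_i\rfloor$. ∎

### 5.4 The quantum upper bound in Theorem 1

Take $m=n/\sqrt k$ and the cutoffs $j_0<\dots<j_K$ of Section 4. For $1\le i\le K$, *group $i$* consists of the integers $j$ with $j_{i-1}\le j<j_i$. For $j$ in group $i$ put
$$d_j=\mathbb Eh_j(X)=\mu_{j+1}-\mu_j,\qquad w_j=\sqrt{\sigma_j/\sigma_{j_i}},\qquad \zeta_j=\frac{mw_j|d_j|}{\sigma_j}=\frac{|d_j|}{w_js_i}.$$
The weights $w_j$ are geometric, so their sum over a group is $O(1)$.

By (2), Lemma 3 applies to $h_j$ with $M=B2^j$, $p=2^{-j\hat\alpha}$ and $\sigma=\sigma_j$. Let $T_i(\lambda)$ run that test with $\tau=\lambda mw_j$ for every $j$ in group $i$, and accept if any of them accepts. The hypotheses of Lemma 4 hold with $z_i=\max\zeta_j$ and $Z_i=18\sum\zeta_j^2$, both taken over the group. Directly from the definitions,
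$$|\mu_{j_i}-\mu_{j_{i-1}}|=O(s_iz_i),\qquad s_iZ_i=18m\sum_{j\in\text{group }i}\frac{d_j^2}{\sigma_j}. \tag{5}$$

After the pilot, the algorithm obtains $I$ from Lemma 4, with $I=0$ if $K=0$. It then estimates $\mu_{j_I}$ by Lemma 2, with conditional MAE at most $s_I$. It uses $O(n+m\sqrt K+m)=O(n)$ queries, and its MAE is at most $\mathbb Es_I+\mathbb E|\mu_{j_I}-\mu|$.

For the first term, (2) gives $|d_j|=O(2^{-j\delta})$. By (3), (4) and (5),
$$\begin{aligned}\mathbb Es_I&\le s_{i^*}+O\Big(\sum_{i>i^*}s_i\sum_{i'\ge i}Z_{i'}\Big)=O(\epsilon)+O\Big(\sum_{i'>i^*}s_{i'}Z_{i'}\Big)\\&=O(\epsilon)+O\Big(m\sum_{j\ge j^*}2^{-j(2\delta+\hat\gamma)}\Big)=O(\epsilon).\end{aligned}$$

For the second term, $|\mu_{j_i}-\mu|=O(\epsilon)$ for all $i\ge i^*$. If $I<i^*$, we telescope from $I$ to $i^*$. Using (3), (4) and (5) again,
$$\mathbb E|\mu_{j_I}-\mu|\le O(\epsilon)+\sum_{i=1}^{i^*}\mathbb P[I<i]\,O(s_iz_i)=O(\epsilon)+O\Big(\sum_{i\le i^*}s_i\Big)=O(\epsilon).$$

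The price in MAE is therefore $O(n/m)=O(\sqrt k)$. Markov's inequality gives the same order at probability $0.8$. ∎

### 5.5 The upper bound in Theorem 2

Rescale so that $C=1$. We may treat the positive and negative parts of $X$ separately, since their Wasserstein distances add up to $W_1(P,P_0)$. So assume $X\ge0$.

In this subsection let $h_j=\phi_j-\mathbb E_{P_0}\phi_j$ and $d_j=\mathbb E_Ph_j$, for $j\ge0$. Then
$$\mu=\mathbb E_{P_0}X+\sum_jd_j,\qquad \sum_j|d_j|\le W_1(P,P_0).$$
Under both laws, $0\le\mathbb E\phi_j\le2^{-j\delta}$. So Lemma 3 applies with $M=2^{j+1}$ and $p=2^{-j(1+\delta)}$. Here $\sigma_j=2\cdot2^{j(1-\delta)/2}$, and $\mathbb E_Ph_j^2\le\sigma_j^2$.

Put $J=\lceil\delta^{-1}\log(1/\epsilon)\rceil$ and $\rho_j=\epsilon\sqrt{\sigma_j/\sigma_J}$. For each $j\le J$, apply Lemma 4 with $K=1$ and $m=\sigma_j/\rho_j$ to the test of Lemma 3 with $\tau=\lambda m$. Thus $z_1=|d_j|/\rho_j$ and $Z_1=18z_1^2$.

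If $I=0$, estimate $d_j$ by zero. If $I=1$, estimate it by Lemma 2 with MAE at most $\rho_j$. By (4), the expected error for this layer is at most
$$|d_j|\,\mathbb P[I=0]+\rho_j\,\mathbb P[I=1]=O(\min\{|d_j|,\rho_j\}).$$
This is the ideal thresholding risk of [DJ94], attained here without a logarithmic factor.

For $j>J$, estimate $d_j$ by zero. These layers contribute at most $\min\{W_1(P,P_0),O(\epsilon)\}$. Since $\delta<1$, we have $\sum_{j\le J}\rho_j=O(\epsilon)$. The total MAE is thus $O(\min\{W_1(P,P_0),\epsilon\})$, and the number of queries is
$$O\Big(\sum_{j\le J}\sigma_j/\rho_j\Big)=O(\sigma_J/\epsilon)=O\big(\epsilon^{-(1+\delta)/(2\delta)}\big).$$
Dividing $\epsilon$ by a constant completes the proof. ∎

## 6 Lower bounds

Suppose that mass $\Delta$ is removed from a set of probability $q$. Detecting this takes about $q/\Delta^2$ classical samples, or $\sqrt q/\Delta$ quantum queries [NW99, Bel19]. The next lemma shows that for several disjoint sets the squared quantum costs add. Its proof is an application of Ambainis's adversary method [Amb02], close to the lower bound for surjectivity in [BM12].

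**Lemma 5.** *Let $P_0$ be a law and let $E_0,\dots,E_K$ be disjoint sets with $P_0(E_0)=1/2$. For $1\le i\le K$, let $q_i=P_0(E_i)$ and $\Delta_i\in(0,q_i]$ be rational, and put*
$$P_i=P_0+\Delta_i\big(P_0(\cdot\mid E_0)-P_0(\cdot\mid E_i)\big).$$
*Consider a quantum algorithm with $n$ queries. Suppose that for each $i\ge1$ some set of outputs has probability at least $0.8$ on every code for $P_0$, and at most $0.2$ on every code for $P_i$. Then*
$$200\,n^2\ge\sum_{i=1}^K\frac{q_i}{\Delta_i^2}.$$

*Proof.* Let $E_{K+1}$ be the complement of the other sets. Choose $N$ so that $N/2$ and all $Nq_i$ and $N\Delta_i$ are integers.

To a string $x\in\{0,\dots,K+1\}^N$ attach the following code. It draws $(u,v)$ uniformly from $\{1,\dots,N\}\times[0,1]$ and returns the $v$-quantile of $P_0(\cdot\mid E_{x_u})$. The synthesizer does not depend on $x$. An evaluator call is block diagonal in $u$, and block $u$ depends on $x$ only through $x_u$.

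Defer all measurements and pad the algorithm to exactly $n$ evaluator calls on a fixed query register. Let $\Pi_u$ project onto index $u$ in that register. For $0\le\ell<n$, let $\psi_\ell(x)$ be the state just before call $\ell+1$. Let $\psi_n(x)$ be the final state.

Draw $x$ uniformly among the strings in which each label $a$ occurs $NP_0(E_a)$ times. Fix $i\in\{1,\dots,K\}$. Obtain $x'$ by changing $N\Delta_i$ uniformly chosen occurrences of $i$ to $0$. The codes of $x$ and $x'$ have laws $P_0$ and $P_i$. Put
$$\Gamma_\ell=\mathbb E\langle\psi_\ell(x)|\psi_\ell(x')\rangle,\qquad \pi_{i,\ell}=\mathbb E\sum_{u:\,x_u=i}\|\Pi_u\psi_\ell(x)\|^2 .$$
Then $\Gamma_0=1$, and the hypothesis gives $|\Gamma_n|\le2\sqrt{0.8\cdot0.2}=0.8$. The law of $x$ does not depend on $i$, so $\sum_i\pi_{i,\ell}\le1$.

Only blocks with $x_u\ne x'_u$ change the inner product. Therefore
$$|\Gamma_{\ell+1}-\Gamma_\ell|\le2\,\mathbb E\sum_{u:\,x_u\ne x'_u}\|\Pi_u\psi_\ell(x)\|\,\|\Pi_u\psi_\ell(x')\|.$$
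Given $x$, each position labelled $i$ is changed with probability $\Delta_i/q_i$. Given $x'$, each position labelled $0$ is a changed one with probability $\Delta_i/(1/2+\Delta_i)\le2\Delta_i$. No other position differs. By the Cauchy–Schwarz inequality,
$$|\Gamma_{\ell+1}-\Gamma_\ell|\le2\sqrt{\frac{\Delta_i}{q_i}\,\pi_{i,\ell}}\ \sqrt{2\Delta_i}.$$
Summing over $\ell$ and applying the Cauchy–Schwarz inequality again gives
$$0.04\le\frac{8\Delta_i^2}{q_i}\,n\sum_{\ell<n}\pi_{i,\ell}.$$
Multiply by $25q_i/\Delta_i^2$ and sum over $i$. ∎

### 6.1 The hard laws

Fix $\alpha$. Let $P_0$ be the Pareto law with $P_0[X>x]=x^{-\alpha}$ for $x\ge1$, and let $\bar\mu$ be its mean. It belongs to $\mathcal H(\alpha,\delta)$ for every $\delta$. Put $y_i=2^{(i+1)/\alpha}$ and $E_i=(y_{i-1},y_i]$ for $i\ge0$, with $y_{-1}=1$. These shells have probabilities $q_i=2^{-i-1}=y_i^{-\alpha}$, and $E_0\subset(1,2]$.

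Let $m$ be large, and put $\epsilon_\delta=m^{-\beta(\alpha,\delta)}$. Let $i=i(\delta)$ be the largest index with $y_i^{-\delta}\ge100\epsilon_\delta$. Let $\Delta_\delta$ be the largest integer power of two not exceeding $y_i^{-1-\delta}$. Since $1+\delta>\alpha$, we have $\Delta_\delta\le q_i$.

Define $P_\delta$ by moving mass $\Delta_\delta$ from $E_i$ to $E_0$, as in Lemma 5. It has three properties.

1. **It belongs to $\mathcal H(\alpha,\delta)$, with $c=1$.** Its tail differs from $x^{-\alpha}$ only for $x<y_i$, and there by at most $\Delta_\delta\le x^{-1-\delta}$.
2. **Its mean is less than $\bar\mu-10\epsilon_\delta$.** For large $m$ the mean drops by at least $\Delta_\delta(y_i/2-2)\ge y_i^{-\delta}/8$.
3. **It satisfies $q_i/\Delta_\delta^2\asymp m^2$.** Indeed $y_i\asymp m^{1/(\delta+\gamma)}$, and $q_i/\Delta_\delta^2\asymp y_i^{2(\delta+\gamma)}$.

### 6.2 The lower bounds in Theorem 1

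A guarantee with one price implies the guarantee with any larger price. So in each case we assume that $t$ is a small constant times the claimed order, and derive a contradiction. For large $n$, the number $m=n/t$ then lies in $[\sqrt n,n^2]$.

We have $i(\delta)=\alpha(\log m)/(\delta+\gamma)+O(1)$. Two values of $\delta$ with the same shell therefore differ by $O(1/\log n)$. It follows that $i(\delta)$ takes $K=\Omega(k)$ distinct values on $D$. Let $D'\subseteq D$ contain one $\delta$ for each value.

**Quantum algorithms.** Under either error criterion, the output is within $5\epsilon_\delta$ of the true mean with probability at least $0.8$, throughout $\mathcal H(\alpha,\delta)$. By properties 1 and 2, the interval $\bar\mu\pm5\epsilon_\delta$ has probability at least $0.8$ under $P_0$ and at most $0.2$ under $P_\delta$.

Apply Lemma 5 to the laws $P_\delta$ with $\delta\in D'$. By property 3, $n^2=\Omega(Km^2)$. Hence $t=\Omega(\sqrt k)$.

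**Classical algorithms, probability $0.8$.** The likelihood ratio of one sample is
$$L_\delta=\frac{dP_\delta}{dP_0}=1+2\Delta_\delta\mathbb 1_{E_0}-\frac{\Delta_\delta}{q_i}\mathbb 1_{E_i}.$$
By property 3, for a constant $b$ and distinct $\delta,\delta'\in D'$,
$$\mathbb E_{P_0}L_\delta^2\le1+b/m^2,\qquad \mathbb E_{P_0}L_\delta L_{\delta'}=1+2\Delta_\delta\Delta_{\delta'}.$$
Also $q_{i(\delta)}=n^{-\Omega(1)}$, so $n^2\Delta_\delta\Delta_{\delta'}=t^2n^{-\Omega(1)}=o(1)$.

For $n^2$ samples, consider the uniform mixture of the product laws with $\delta\in D'$. Its $\chi^2$-divergence from the product of $P_0$ is at most $(e^{bt^2}-1)/K+o(1)$.

The event that the output is within $\min_{\delta\in D'}\epsilon_\delta$ of $\bar\mu$ shows that their total variation distance is at least $0.6$. The divergence is thus at least $1.44$. So $e^{bt^2}\ge1+K$, and $t=\Omega(\sqrt{\log(1+k)})$.

**Classical algorithms, MAE.** This is the constrained risk argument of [BL96]. Fix $\delta<\delta'$ in $D$, so that $\beta(\alpha,\delta)<\beta(\alpha,\delta')$. Let $\mathcal E$ be the event that the output is farther than $5\epsilon_\delta$ from $\bar\mu$.

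By Markov's inequality, $\mathcal E$ has probability at most $\epsilon_{\delta'}/\epsilon_\delta=n^{-\Omega(1)}$ under $P_0$, and at least $0.8$ under $P_\delta$. The Cauchy–Schwarz inequality gives $0.64\le n^{-\Omega(1)}e^{bt^2}$. Hence $t=\Omega(\sqrt{\log n})$. This completes the proof of Theorem 1. ∎

### 6.3 The lower bound in Theorem 2

Rescale so that $C=1$. Let $P_0$ put mass $q=(2\epsilon)^{(1+\delta)/\delta}\le1/2$ at $(2\epsilon)^{-1/\delta}$ and the rest at zero. It belongs to $\mathcal M$ and has mean $2\epsilon$.

The point mass at zero also belongs to $\mathcal M$. So on an all-zero sample the output has expected absolute value at most $\epsilon$. With $N$ samples, the MAE under $P_0$ is therefore at least $\epsilon(1-q)^N$. For this to be at most $\eta\epsilon$, we need $N\ge\ln(1/\eta)/(2q)$. ∎

## 7 From logarithmic to polynomial losses; Takeaway

In Theorem 1 the unknown quantity is the scale at which the tail departs from a power law. Only $O(\log n)$ scales are relevant, so the loss is logarithmic. If the departure is confined to a narrow interval at an unknown place, there are polynomially many candidates, and Lemma 5 charges for all of them.

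### 7.1 The Pareto law with a gap: a case study

Let $P_0$ and $E_0$ be as in Section 6.1. Take an interval $G=(a,b]$ with $2\le a\le b<\infty$ and $P_0(G)\le b^{-1-\delta}$. Draw from $P_0$. If the draw lands in $G$, replace it by a draw from $P_0(\cdot\mid E_0)$.

Let $\mathcal G(\alpha,\delta)$ be the set of laws obtained in this way. It contains $P_0$. It lies in $\mathcal H(\alpha,\delta)$ by the argument for property 1.

*Proof of Theorem 3.* The quantum upper bound is Theorem 1 with $D=\{\delta\}$.

For the lower bounds, take $m=\epsilon^{-1/\beta}$ and let $E_i$ and $\Delta=\Delta_\delta$ be as in Section 6.1. Both $q_i$ and $\Delta$ are powers of two. So $E_i$ splits into $K=q_i/\Delta$ intervals of probability $\Delta$. Each is an admissible gap, and removing it lowers the mean by more than $10\epsilon$. Lemma 5, applied to these intervals, gives
$$200\,n^2\ge K/\Delta=q_i/\Delta^2\asymp m^2 .$$
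This is the quantum lower bound. Each of these laws is at total variation distance $\Delta\asymp\epsilon^{(1+\delta)/\delta}$ from $P_0$, which gives the classical lower bound.

For the classical upper bound, draw $N$ samples. Put $L=4(\ln N)/N$ and $y=L^{-1/(1+\delta)}$. On $(2,\infty)\setminus G$ the law agrees with $P_0$. Cut each component of this set into consecutive pieces of mass $L/2$ and a remainder. Except with probability $(2/L)e^{-NL/2}=o(1)$, every full piece contains a sample. On this event, every sample-free subinterval of $(2,\infty)\setminus G$ has $P_0$-mass at most $L$.

Among the maximal sample-free subintervals of $(2,\infty)$, let $\hat G$ have the largest $P_0$-mass. There are two cases.

- If $P_0(\hat G)\le3L$, output $\bar\mu$. Since $G$ contains no sample, $P_0(G)\le3L$. The error is at most $bP_0(G)\le P_0(G)^{\delta/(1+\delta)}\le(3L)^{\delta/(1+\delta)}$.
- Otherwise $\hat G$ meets $G$, so it contains $G$, and $P_0(\hat G\setminus G)\le2L$. Hence $P_0(G)\ge L$ and $b\le y$. Output the mean of the law with gap $\hat G\cap(2,y]$. The error is at most $2Ly=2L^{\delta/(1+\delta)}$.

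So $N=O(\epsilon^{-(1+\delta)/\delta}\log(1/\epsilon))$ samples suffice. ∎

For known $\alpha$ and $\delta$ and confidence $0.8$, the costs are:

| Side information | Classical samples | Quantum queries |
|---|---|---|
| remainder bound (1) | $\Theta(\epsilon^{-(2+2\delta-\alpha)/\delta})$ | $\Theta(\epsilon^{-(1+\delta-\alpha/2)/\delta})$ |
| the remainder comes from one gap | $\widetilde\Theta(\epsilon^{-(1+\delta)/\delta})$ | $\Theta(\epsilon^{-(1+\delta-\alpha/2)/\delta})$ |

**Conclusion.** The hierarchy of side information begun in [BSW24] is different for classical and quantum algorithms. Knowing that the remainder comes from one gap saves a classical algorithm a polynomial factor, and saves a quantum algorithm at most a constant. At constant confidence, narrowing $\delta$ from an interval to a point saves a factor of order $\log\log n$ in samples, but a factor of order $\sqrt{\log n}$ in queries. In MAE, narrowing it from two points to one saves a factor of order $\log n$ in samples, and only a constant in queries.

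## References

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.

[BBHT98] M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.* 46, 1998.

[Bel19] A. Belovs. Quantum algorithms for classical probability distributions. *ESA*, 2019.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[BL96] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.

[BM12] P. Beame, W. Machmouchi. The quantum query complexity of AC⁰. *Quantum Inf. Comput.* 12, 2012.

[BSW24] J. Blanchet, M. Szegedy, G. Wang. Quadratic speed-up in infinite variance quantum Monte Carlo. arXiv:2401.07497, 2024.

[CFMW10] S. Chakraborty, E. Fischer, A. Matsliah, R. de Wolf. New results on quantum property testing. *FSTTCS*, 2010.

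[CHJ22] A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

[CK15] A. Carpentier, A. K. H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 2015. arXiv:1309.2585.

[CWZ25] K. Chen, Q. Wang, Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971, 2025.

[DJ94] D. L. Donoho, I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.

[GN97] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 1997.

[Ham21] Y. Hamoudi. Quantum sub-Gaussian mean estimator. *ESA*, 2021.

[HBB+09] B. L. Higgins, D. W. Berry, S. D. Bartlett, M. W. Mitchell, H. M. Wiseman, G. J. Pryde. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.* 11, 2009.

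[HN03] S. Heinrich, E. Novak. On a problem in quantum summation. *J. Complexity* 19, 2003.

[HW84] P. Hall, A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1984.

[KO23] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[Lep90] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[LLA+26] B. Luo, C. Liu, J. Allcock, S. Zhang, J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.

[Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A* 471, 2015.

[NW99] A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

[Pen01] L. Peng. Estimating the mean of a heavy tailed distribution. *Statist. Probab. Lett.* 52, 2001.

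[TWZ25] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.

[WGAW23] Y. Wu, C. Guan, V. Aggarwal, D. Wang. Quantum heavy-tailed bandits. arXiv:2301.09680, 2023.
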